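# Limits of Adaptive Energy Allocation for Vector Parameters in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far adaptive energy allocation can reduce the mean-squared error (MSE) of the maximum likelihood estimator of a vector parameter in a complex linear Gaussian model under an average energy constraint. As in the work of Rangarajan, Raich, and Hero, designs may be omniscient, that is, they may use the true parameter. For a fixed finite library of waveforms, the answer is governed by the *depth* $d$ of the library, which is found by repeatedly removing rank-one responses. If $d$ is finite, the ratio of the best $N$-step MSE to the best non-adaptive MSE has exact order $(\log N)^{2d-1}/N$. If $d$ is infinite, the ratio is bounded away from zero for all $N$. When all waveform shapes are allowed, the ratio is still bounded away from zero if no waveform has a rank-one response. This case includes MIMO channels with at least two receive antennas. The lower bounds apply to implementable designs, while the matching design is omniscient.

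## 1 Introduction

An adaptive sensor can choose the energy of each pulse after seeing the earlier returns. Rangarajan, Raich, and Hero [1] asked what this freedom is worth to the maximum likelihood (ML) estimator when only the average energy is constrained. They studied omniscient designs, which know the noise in past measurements and therefore bound the performance of all implementable designs. For a scalar parameter they obtained a gain of about 1.7dB in two steps and reported more than 5dB in fifty steps. They then argued, from a two-parameter example, that these gains extend to vector parameters, MIMO channels, and inverse scattering [1, Sections 8.2.4 and 9].

This paper settles that extension, up to constant factors, for every finite waveform library. Some libraries allow a gain that grows almost linearly in the number of steps, and all others allow only a bounded gain. A rank computation decides between the two cases and also gives the exact power of the logarithm in the growth rate. Table 1 shows how differently three ways of sounding one channel behave.

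| Observed part of the convolution | Waveforms | Adaptive MSE / non-adaptive MSE |
|---|---|---|
| Cyclic, length $M$ | $M$ Fourier tones | $\Theta(\log N/N)$ |
| First $M$ samples | Impulses at $M$ delays | $\Theta((\log N)^{2M-1}/N)$ |
| All samples | Arbitrary, of a fixed length | $\Theta(1)$ |

Table 1: Optimal omniscient $N$-step designs for a channel with $M\ge2$ taps, as $N\to\infty$.

### 1.1 Related Work - Sequential Estimation

The closest work is [1]. It contains an argument that the two-step gain with a fixed waveform vanishes as the number of parameters grows [1, Theorem 8.4], but no lower bound valid for all $N$. Upper bounds on the risk of sample means under adaptive sampling and stopping are given in [2], and under group sequential stopping in [3]. Those papers limit the harm that adaptation can do, whereas we seek the greatest benefit. We know of no earlier result that identifies the vector models with unbounded gain or gives their rates.

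### 1.2 Related Work - Controlled Random Walks

In our problem the score is a random walk whose step covariance is chosen adaptively. Peres, Popov, and Sousi [4] showed that such a walk is transient when, after a linear change of variables, each covariance has trace greater than twice its largest eigenvalue. Eldan, Nazarov, and Peres [5] studied when this can be arranged. We borrow the trace condition and the use of negative powers of the norm from [4]. For circular complex noise every real eigenvalue occurs twice, so the condition just says that the complex rank is at least two. This is why an algebraic classification is possible here.

Our design exploits the close returns of planar Brownian motion to its starting point, studied by Spitzer [6]. Its analysis uses a supermartingale of Azéma–Yor type [7]. The lower bound uses the principle behind Knight's theorem [8], that orthogonal martingales behave like independent ones.

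Section 2 states the problem and the main theorem. Section 3 treats libraries with bounded gain. Section 4 gives a design for finite depth, and Section 5 shows that it is order optimal. Applications are in Section 6, and the two longer proofs are in the appendices.

## 2 Problem Statement

We write $\|\cdot\|$ for the Euclidean or operator norm. The symbols $c,C$ denote positive constants that depend only on the model and the library.

The parameter $\boldsymbol\theta\in\mathbb C^M$ is observed through

$$\mathbf y_k=\sqrt{E_k}\,\mathbf H(\mathbf x_k)\boldsymbol\theta+\mathbf n_k,\qquad k=1,\dots,N.$$

Here $\mathbf H(\mathbf x)$ is a $K\times M$ matrix linear in $\mathbf x$, and the $\mathbf n_k$ are independent $\mathcal{CN}(\mathbf 0,\mathbf I)$. The waveform $\mathbf x_k$ belongs to a library $\mathcal L$ of unit vectors, and $E_k\ge0$ is its energy. Let $\mathbf F(\mathbf x)=\mathbf H(\mathbf x)^H\mathbf H(\mathbf x)$. We discard waveforms with $\mathbf H(\mathbf x)=\mathbf 0$ and assume that the ranges of the $\mathbf F(\mathbf x)$ span $\mathbb C^M$.

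An *omniscient design* chooses $(\mathbf x_k,E_k)$ as a measurable function of $\boldsymbol\theta,\mathbf y_1,\dots,\mathbf y_{k-1}$, or equivalently of the past noise. The information matrix, the score, and the ML error are

$$\mathbf J=\sum_kE_k\mathbf F(\mathbf x_k),\qquad \mathbf s=\sum_k\sqrt{E_k}\,\mathbf H(\mathbf x_k)^H\mathbf n_k,\qquad \mathbf w=\hat{\boldsymbol\theta}-\boldsymbol\theta=\mathbf J^{-1}\mathbf s.$$

We set $\|\mathbf w\|=\infty$ if $\mathbf J$ is singular. Let $\mathrm{MSE}=\mathbb E\|\mathbf w\|^2$ and $\mathcal E=\mathbb E\sum_kE_k$. Only designs for which both are finite need be considered.

### 2.1 Non-adaptive benchmark

Multiplying all energies by $\lambda$, with the design viewed as a function of the noise, divides the MSE by $\lambda$. So, as in [1], it suffices to minimize $\mathrm{MSE}\times\mathcal E$. Let $\eta_0\in(0,\infty)$ be the infimum of this product over deterministic designs of any length. Define

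$$\mathcal G_N=\frac1{\eta_0}\inf(\mathrm{MSE}\times\mathcal E),\qquad V_N=\inf(\mathrm{MSE}+\mathcal E),$$

with both infima over omniscient $N$-step designs. Then $\mathcal G_N$ is the ratio of the best adaptive MSE to the best non-adaptive MSE at any common energy budget, and $1/\mathcal G_N$ is the gain. Optimizing over $\lambda$ gives

$$\mathcal G_N=V_N^2/(4\eta_0).\tag{1}$$

### 2.2 Depth of a library

**Definition 2.1.** Let $U_0=\mathbb C^M$ and

$$U_{j+1}=\{\mathbf u\in U_j:\ \mathbf H(\mathbf x)\mathbf u=\mathbf 0\text{ for every }\mathbf x\in\mathcal L\text{ with }\operatorname{rank}(\mathbf H(\mathbf x)|_{U_j})\le1\}.$$

The *depth* $d$ is the least $j$ with $U_j=\{\mathbf 0\}$, and $d=\infty$ if there is none.

Each round removes the parameter directions that can be probed one at a time once the directions removed earlier are known. If $d$ is finite, then $1\le d\le M$.

**Theorem 2.2.** *Let $\mathcal L$ be a finite library of depth $d$.*

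*(a) If $d=\infty$, then $\inf_N\mathcal G_N>0$.*

*(b) If $d<\infty$, then for all sufficiently large $N$,*

$$c\,\frac{(\log N)^{2d-1}}{N}\le\mathcal G_N\le C\,\frac{(\log N)^{2d-1}}{N}.$$

Part (a) is contained in Corollary 3.2. Part (b) follows from (1) and Theorems 4.1 and 5.1.

*A caution on implementability.* Theorem 7.1 of [1] asserts that omniscient performance can be approached by averaging many weak experiments built on a guess of the parameter. Equations (127) and (159) there omit the cross terms produced by the bias of a wrong guess. We do not use that assertion, and we do not claim that our design can be made parameter independent.

## 3 Libraries with Bounded Gain

Realize $\mathbf n_k$ as the increment over $[k-1,k]$ of a standard complex Brownian motion. This extends the score and information to continuous processes $\mathbf s(t)$ and $\mathbf J(t)$, $0\le t\le N$. For a subspace $U\neq\{\mathbf 0\}$ with orthogonal projector $\mathbf P$, put

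$$R(t)=\|\mathbf P\mathbf s(t)\|^2,\qquad T(t)=\operatorname{tr}(\mathbf P\mathbf J(t)\mathbf P).$$

Then $R-T$ is a martingale and $\mathbb ET(N)\le C\mathcal E$. Since planar Brownian motion does not hit points, almost surely $R(t)>0$ whenever $T(t)>0$.

Consider the trace condition

$$\operatorname{tr}(\mathbf P\mathbf F(\mathbf x)\mathbf P)\ge\kappa\,\|\mathbf P\mathbf F(\mathbf x)\mathbf P\|.\tag{2}$$

It always holds with $\kappa=1$. It holds with some $\kappa>1$ exactly when $\mathbf H(\mathbf x)|_U$ does not have rank one. During a step that satisfies (2),

$$d\langle R\rangle=2(\mathbf P\mathbf s)^H\,d\mathbf J\,(\mathbf P\mathbf s)\le(2/\kappa)\,R\,dT.\tag{3}$$

If $\mathcal L$ is finite or $U=\mathbb C^M$, we also have

$$R(N)\le C\,T(N)^2\,\|\mathbf w\|^2.\tag{4}$$

Indeed, $\mathbf P\mathbf s=\mathbf P\mathbf J\mathbf w$, so it suffices that $\|\mathbf P\mathbf F(\mathbf x)\|\le C\operatorname{tr}(\mathbf P\mathbf F(\mathbf x)\mathbf P)$ on $\mathcal L$. This is clear for $\mathbf P=\mathbf I$. For finite $\mathcal L$ it holds because the left side vanishes whenever the right side does.

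**Theorem 3.1.** *Suppose that every waveform satisfies (2) with a common $\kappa>1$. Let $0<p\le1$ and $p<\kappa-1$. Then every design satisfies*

$$\mathbb E\left[\frac{R(N)}{T(N)^2}\right]\mathbb E\,T(N)\ \ge\ \frac1p\left(\frac{1+p}2\right)^{1+1/p}\left(1-\frac{1+p}\kappa\right).$$

*Proof.* Let $\beta=1-(1+p)/\kappa>0$, $X=T^{2p}R^{-p}$, and $z=T/R$. By Itô's formula and (3), the drift of $X$ is at most

$$pT^{p-1}(2z^p-\beta z^{p+1})\,dT\le b\,d(T^p),\qquad b=\frac2{1+p}\left(\frac{2p}{(1+p)\beta}\right)^p,$$

where we have maximized over $z$.

Let $k_0$ be the first step in which $T$ increases, and condition on the past at time $k_0-1$. For $0<\epsilon<1$, the variable $X(k_0-1+\epsilon)$ has the law of $\epsilon^pX(k_0)$. Its mean is finite because $R(k_0)$ is a complex Gaussian quadratic form of rank at least $2>p$. Apply the drift bound from time $k_0-1+\epsilon$, using localization and Fatou's lemma, and let $\epsilon\to0$. This gives $\mathbb EX(N)\le b\,\mathbb E[T(N)^p]$. Jensen's inequality, used on both sides, yields

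$$\big(\mathbb E[R(N)/T(N)^2]\big)^{-p}\le b\,(\mathbb ET(N))^p.$$

The constant in the statement is $b^{-1/p}$. □

**Corollary 3.2.** *We have $\inf_N\mathcal G_N>0$ in each of the following cases:*

*(a) $\mathcal L$ is finite and $d=\infty$.*

*(b) $\mathcal L$ is arbitrary and the linear space $\{\mathbf H(\mathbf x)\}$ contains no matrix of rank one.*

*Moreover, if every $\mathbf F(\mathbf x)$ equals the same multiple of $\mathbf I$, then for all $N$,*

$$\mathcal G_N\ge27/128\quad(M=2),\qquad \mathcal G_N\ge1-2/M\quad(M\ge3).\tag{5}$$

*Proof.* In case (a) the $U_j$ stabilize at a nonzero subspace $U$ on which no waveform has rank one. By finiteness, (2) holds with a common $\kappa>1$. In case (b) take $U=\mathbb C^M$ and use compactness of the unit sphere of $\{\mathbf H(\mathbf x)\}$. In both cases (4) and Theorem 3.1 bound $\mathrm{MSE}\times\mathcal E$ from below.

For (5), scale so that $\mathbf F=\mathbf I/M$ and take $U=\mathbb C^M$. Then $\kappa=M$, $T(N)=\sum_kE_k$, $\mathbf w=M\mathbf s/T(N)$, and $\eta_0=M^2$. Use $p=1/2$ for $M=2$ and $p=1$ for $M\ge3$. □

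The setting of (5) is the fixed-waveform model of [1, Section 8.2.1]. With two parameters, no number of steps gains more than 6.8dB. The bound also applies to the largest componentwise MSE, since that is at least the average, with equality for the non-adaptive design. Hence the ratio $0.6821$ stated for all $M$ in [1, (57)] is unattainable in this model when $M\ge7$.

## 4 Design of an N-step Procedure for Finite Depth

### 4.1 Triangular form

Let $d<\infty$. By Definition 2.1, $U_j^\perp$ is spanned by $U_{j-1}^\perp$ and the ranges of those $\mathbf F(\mathbf x)$ whose range has dimension at most one modulo $U_{j-1}^\perp$. Choose a basis of $U_j^\perp$ modulo $U_{j-1}^\perp$ from these ranges, and call it *layer* $j$, for $1\le j\le d$. Together the layers form a basis of $\mathbb C^M$, with one waveform attached to each basis vector.

Express the score in this basis. This amounts to a linear reparametrization, which changes the MSE by at most a constant factor. After scaling the basis vectors, the matrices $\mathbf F_1,\dots,\mathbf F_M$ of the chosen waveforms have these properties:

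- $(\mathbf F_m)_{mm}=1$, and $\sum_m\mathbf F_m$ is positive definite.
- $\mathbf F_m$ is supported on coordinate $m$ and the coordinates in layers below that of $m$.

A pulse of waveform $m$ with energy $E$ therefore adds $\sqrt E\,z$ to $s_m$, where $z\sim\mathcal{CN}(0,1)$ is a unit-norm linear functional of the noise. It changes no other coordinate in the same or a higher layer.

Let $\tau_m$ be the total energy given to waveform $m$. Row $m$ of $\mathbf J$, divided by $\tau_m$, equals row $m$ of $\mathbf F_m$ plus terms of order $\tau_{m'}/\tau_m$, with $m'$ in higher layers. The matrix whose $m$th row is row $m$ of $\mathbf F_m$ is unit triangular. Hence there is $\gamma\in(0,1)$ such that

$$\|\mathbf w\|^2\le C\sum_m\frac{|s_m|^2}{\tau_m^2}\quad\text{if }\tau_{m'}\le\gamma\tau_m\text{ whenever }m'\text{ is in a higher layer than }m.\tag{6}$$

### 4.2 Solution

The procedure drives the score close to zero one layer at a time, starting from the highest layer and from very small energies.

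Fix a large constant $g_0$ and an integer $G>g_0$. There are stages $g=G,G-1,\dots,g_0$, with parameters

$$L=2^g,\qquad h=\frac1{40\log L},\qquad a_g=\min(g,\,G-g+1)^2,\qquad \nu_g=4^g\,g\,a_g.$$

Initially all coordinates are unfinished. At the start of a stage, find the highest layer with an unfinished coordinate. During the stage, give each unfinished coordinate $m$ of that layer one *trial*, using waveform $m$:

- *Step 1.* Send a pulse of energy $he^{-2L}$.
- *Step 2.* Let $u=\log|s_m|^2$. Let $\bar u$ be the maximum of $-2L+1$ and all values of $u$ computed in this trial.
- *Step 3.* If $u\le2\bar u-\sqrt L$, the trial *succeeds* and $m$ is finished. Otherwise, if $u\ge-L-\sqrt L$ or $\nu_g$ pulses have followed the first, the trial *fails*. In the remaining case, send a pulse of energy $he^u$ and return to Step 2.

The procedure ends when all coordinates are finished. It *aborts* at once if a noise vector has $h\|\mathbf n_k\|^2>1/4$. After an abort, or if a coordinate is unfinished after stage $g_0$, it sends each of the $M$ waveforms once with unit energy and ends.

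**Theorem 4.1.** *If $d<\infty$, this procedure with a suitable $G$ uses at most $N$ steps and shows, for large $N$, that*

$$V_N\le C(\log N)^{d-1}\sqrt{\frac{\log N}N}.$$

The proof is in Appendix 8. Informally, each trial succeeds with probability about one half. The chance that all stages pass without completing $d$ layers is then of order $G^{d-1}2^{-G}$, while the number of pulses is of order $G4^G$.

## 5 A Matching Lower Bound

A general design may interleave the layers, use any waveform in the library, and try to make one favorable noise sample serve several layers. None of this improves the order.

**Theorem 5.1.** *If $\mathcal L$ is finite and $d<\infty$, then for large $N$,*

$$V_N\ge c(\log N)^{d-1}\sqrt{\frac{\log N}N}.$$

The proof is in Appendix 9. A small ML error requires a deep downward excursion of the logarithm of the score norm on each of $U_0,\dots,U_{d-1}$, at ordered scales. A waveform that acts on $U_{j+1}$ has rank at least two on $U_j$, so it pushes the score on $U_j$ away from zero. The $d$ excursions must therefore come from different pulses. The number of steps limits how small the scales can be.

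## 6 Applications

### 6.1 MIMO Channel Estimation

With $n_t$ transmit and $n_r$ receive antennas, one training vector gives $\mathbf H(\mathbf x)=\mathbf x^T\otimes\mathbf I_{n_r}$. This matrix has rank $n_r$ for every $\mathbf x\ne\mathbf 0$.

If $n_r=1$, every finite spanning library has depth one and unbounded gain. If $n_r\ge2$, Corollary 3.2(b) shows that the gain is bounded, even when training vectors are chosen adaptively from the whole sphere. For $n_t=1$ and $n_r\ge3$, (5) limits the gain to 4.8dB. This is below the 5dB asserted in [1, Section 9.1].

### 6.2 Inverse Scattering Problem

For $K\ge2$ transducers and $M$ voxels, the model of [1, Section 9.2] is $\mathbf H(\mathbf x)=\mathbf A\operatorname{diag}(\mathbf A^T\mathbf x)$ with $\mathbf A\in\mathbb C^{K\times M}$. Assume that the model is identifiable and that any $\min(K,M)$ columns of $\mathbf A$ are independent.

If $M\le K$, each voxel can be illuminated alone. These $M$ waveforms form a library of depth one, so the gain is unbounded. If $M>K$ and $\mathbf x\ne\mathbf 0$, then $\mathbf A^T\mathbf x$ has at most $K-1$ zero entries and hence at least two nonzero ones. Every response then has rank at least two, and the gain is bounded for arbitrary illuminations. The transition occurs exactly when the voxels outnumber the transducers.

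### 6.3 Multipath Channel Sounding

We verify Table 1. Under cyclic convolution each Fourier tone has a rank-one response, so $d=1$. When only the first $M$ output samples are kept, the impulses give $\mathbf F_m=\operatorname{diag}(\mathbf I_m,\mathbf 0)$ for $m=1,\dots,M$. Definition 2.1 then removes one tap per round, so $d=M$ and every finite depth occurs. Under full convolution every nonzero input has a response of rank $M$, and Corollary 3.2(b) applies.

## 7 Conclusions

For every finite library, we have found the order of the best omniscient $N$-step gain for the ML estimator. It is $N/(\log N)^{2d-1}$ at finite depth $d$ and is bounded otherwise. The example that motivated the vector extension in [1, (104)] has depth one with the two waveforms used there. MIMO channels with several receive antennas lie on the bounded side.

We have not determined the leading constants. For infinite libraries we have proved lower bounds only when the model has no rank-one response. Inequality (4) can fail on proper subspaces for such libraries, and their full classification remains open.

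## 8 Appendix: Proof of Theorem 4.1

Take $g_0$ large enough for the estimates below. In particular, a trial has at most $\nu_g+1\le L^3$ pulses.

**Lemma 8.1.** *Suppose that no abort has occurred. Then $\|\mathbf s\|^2+\sum_m\tau_m$ is at most $1$ throughout the stages, and at most $\gamma he^{-2L}$ at the start of stage $g$. If all coordinates become finished in stage $g$, then $\|\mathbf w\|^2+\sum_m\tau_m\le CL^{-2}$.*

*Proof.* A pulse in stage $g$ has energy at most $he^{-L-\sqrt L}$ and moves $\mathbf s$ by at most $Ce^{-(L+\sqrt L)/2}$. Summing over this and the earlier stages gives

$$\|\mathbf s\|^2+\sum_m\tau_m\le CL^6e^{-L-\sqrt L}.\tag{7}$$

Applying (7) to the preceding stage, whose parameter is $2L$, gives the bound at the start of stage $g$.

Higher layers are used only in stages before any trial of $m$. So that bound and Step 1 verify the hypothesis of (6).

When a trial succeeds we have $\tau_m\ge he^{\bar u-1}$. This follows from Step 1 if $\bar u=-2L+1$, and otherwise from the pulse sent just after $u$ attained $\bar u$. Thus

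$$|s_m|^2/\tau_m^2\le e^{2-\sqrt L}h^{-2}\le CL^{-2}.$$

Later trials change neither $s_m$ nor $\tau_m$, and earlier stages have larger $L$. Now use (6) and (7). □

**Lemma 8.2.** *Given the past, a trial in stage $g$ fails without an abort with probability at most $\frac12(1+\epsilon_g)$, where $\epsilon_g=C(2^{-g/2}+1/a_g)$.*

*Proof.* Replace the law of each noise vector by its law conditional on $h\|\mathbf n_k\|^2\le1/4$. This can only increase the probability in question.

By Lemma 8.1, after Step 1 we have $|s_m|\le\frac32e^{-L}$, so $\bar u=-2L+1$. From then on $u$ is a random walk with increments distributed as $\Delta=\log|1+\sqrt h\,z|^2$, where $z$ is circularly symmetric and $|\sqrt h\,z|\le1/2$. Expanding $\log(1+\sqrt h\,z)$ in a power series and averaging over the phase gives

$$\mathbb E\Delta=0,\qquad \mathbb E\Delta^2\ge2h\,\mathbb E|z|^2\ge h,\qquad|\Delta|<2.$$

We may assume that the trial does not succeed at its first pulse. Ignore the cap $\nu_g$ for the moment, and put

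$$f(u,v)=\frac{u-2v+\sqrt L+2}{(\sqrt L+4-v)^2},\qquad\text{so that}\qquad \frac{\partial f}{\partial v}=\frac{2(u-v-2)}{(\sqrt L+4-v)^3}.$$

This function is linear in $u$ and nonincreasing in $v$ on $u-2\le v\le0$. Hence $f(u,\bar u)$ is a supermartingale. It is nonnegative up to and including the end of the trial, and its initial value is at most $1/(2L)$.

At an exit through $-L-\sqrt L$, its value is at least $(L+2\sqrt L)/(L+2\sqrt L+4)^2$. Such an exit therefore has probability at most $\frac12+CL^{-1/2}$.

The walk stays in $[-5L,0]$, so its expected duration is at most $25L^2/h\le C4^gg$. By Markov's inequality it reaches the cap with probability at most $C/a_g$. □

*Proof of Theorem 4.1.* Let $Q_g$ be the probability that stage $g$ is run. On that event, the $G-g$ earlier stages split into $d$ consecutive, possibly empty, runs according to the layer being tried. In each nonempty run, some coordinate is tried at every stage and fails at all but possibly the last.

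There are at most $(G+1)^{d-1}M^d$ choices of the runs and of these coordinates. Each choice prescribes failures in at least $G-g-d$ distinct stages. Since $\sum_g\epsilon_g\le C$ uniformly in $G$, Lemma 8.2 gives

$$Q_g\le C\,G^{d-1}2^{g-G}.$$

Next we bound the expected cost $\|\mathbf w\|^2+\sum_kE_k$ from endings in stage $g$, given that this stage is run.

- Completion contributes at most $CL^{-2}$, by Lemma 8.1.
- After an abort caused by noise $\mathbf n$, the final pulses ensure $\mathbf J\succeq\sum_m\mathbf F_m$, so the expected cost is at most $C(1+\|\mathbf n\|^2)$. Since $\mathbb E[(1+\|\mathbf n\|^2)e^{\|\mathbf n\|^2/2}]<\infty$,
$$\mathbb E\big[(1+\|\mathbf n\|^2)\,\mathbf 1\{\|\mathbf n\|^2>10\log L\}\big]\le CL^{-5}.$$
The at most $ML^3$ pulses of the stage thus contribute at most $CL^{-2}$.
- Remaining unfinished after stage $g_0$ contributes at most a constant. This is also $O(L^{-2})$, because $g_0$ is fixed.

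Consequently,

$$\mathrm{MSE}+\mathcal E\le C\sum_gQ_g4^{-g}\le C\,G^{d-1}2^{-G}.$$

The number of pulses is at most $M+M\sum_g(\nu_g+1)\le CG4^G$. Take the largest $G$ for which this bound is at most $N$. Then $2^G$ has order $\sqrt{N/\log N}$, and the theorem follows. □

## 9 Appendix: Proof of Theorem 5.1

### 9.1 Progress in a single step

Let $\phi$ vanish on $(-\infty,0]$ and satisfy $\phi'(0)=0$ and $\phi''(x)=\log(e+x)$ for $x>0$. Then $\phi$ is nondecreasing, $x\le\phi'(x)\le x\log(e+x)$ for $x\ge0$, and $\phi(x)\ge cx^2\log x$ for large $x$.

**Lemma 9.1.** *For $z\sim\mathcal{CN}(0,1)$, $S\in\mathbb C\setminus\{0\}$, $T>0$, and $E\ge0$,*

$$\mathbb E\,\phi\left(\log\frac{T+E}{|S+\sqrt E\,z|^2}\right)\le\phi\left(\log\frac T{|S|^2}\right)+C.$$

*Proof.* Put $D=\log(T/|S|^2)$, $v=E/|S|^2$, and $\xi=\log|1+\sqrt v\,z|^2$. By circular symmetry, the argument of $\phi$ on the left is distributed as $D'=\log(e^D+v)-\xi$. This increases with $D$, so at the cost of adding $\phi(3)$ to $C$ we may assume $D\ge3$. Taylor's theorem gives

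$$\phi(D+\delta)\le\phi(D)+\phi'(D)\delta+\log(e+D)\,\delta^2(1+|\delta|).\tag{8}$$

*Case $0<v\le20$.* Take $\delta=\log(1+ve^{-D})-\xi$. On the event $\sqrt v|z|\le1/2$ we have $|\xi|\le C\sqrt v|z|$. Its complement has probability $e^{-1/(4v)}$, and $\mathbb E\xi^6\le C$. By the Cauchy–Schwarz inequality, $\mathbb E[\delta^2(1+|\delta|)]\le Cv$.

Averaging over the phase of $z$ gives $\mathbb E\xi=\mathbb E\log^+(v|z|^2)\ge e^{-3/v}$. Since $\phi'(D)e^{-D}$ is bounded, (8) yields

$$\mathbb E\phi(D')-\phi(D)\le C-De^{-3/v}+Cv\log(e+D).$$

This is bounded above if $v\log(e+D)\le6$. Otherwise $e^{-3/v}\ge(e+D)^{-1/2}$, and it is again bounded above.

*Case $v>20$.* Here

$$D'=D+\log(e^{-D}+1/v)-\log|v^{-1/2}+z|^2.$$

The middle term is at most $-2$, and $|v^{-1/2}+z|$ is stochastically larger than $|z|$. So we may apply (8) with $\delta=-2-\log|z|^2$, which has mean below $-1$ and finite moments. The resulting increment is at most $-D+C\log(e+D)\le C$. □

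### 9.2 Types and blocks

Fix a design and write $V=\mathrm{MSE}+\mathcal E$. Replace $U_{d-1}$ by any line contained in it. Let $R_j,T_j$ be the processes of Section 3 for $U_j$, $0\le j<d$. Then $R_0\ge\dots\ge R_{d-1}$.

The *type* of a waveform is the largest $j$ with $\mathbf H(\mathbf x)|_{U_j}\ne\mathbf 0$. A pulse of type less than $j$ changes neither $R_j$ nor $T_j$. By Definition 2.1, a waveform of type greater than $j$ has rank at least two on $U_j$. Since $\mathcal L$ is finite, all such waveforms satisfy (2) on $U_j$ with a common $\kappa>1$.

Once $R_j>0$, Itô's formula gives

$$d\log R_j=dY_j+\frac{dT_j}{R_j}-\frac12\,d\langle Y_j\rangle,\qquad dY_j=\frac{d(R_j-T_j)}{R_j}.$$

By (3), the drift is always nonnegative. During pulses of type greater than $j$, it is at least $\frac{\kappa-1}2\,d\langle Y_j\rangle$.

Let $r_i=e^{-i^2}$, and fix a large constant integer $a$. For $i>a$, *block* $(j,i)$ is the time interval during which the running maximum of $R_j$ lies in $[r_i,r_{i-1})$. If the block occurs, it begins with $R_j=r_i$. Within it, write

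$$\log R_j=-i^2+X_{j,i}+Z_{j,i},$$

where $X_{j,i}$ is the integral of $dY_j$ over the part of the block occupied by pulses of type $j$. Both $X_{j,i}$ and $Z_{j,i}$ start at zero and are constant outside the block. The drift bounds show that $\exp(-(\kappa-1)Z_{j,i})$ is a local supermartingale. Hence, given that the block occurs,

$$\mathbb P\big(\min_tZ_{j,i}(t)\le-\sqrt i\big)\le e^{-(\kappa-1)\sqrt i}.\tag{9}$$

**Lemma 9.2.** *There is an event $B$ with $\mathbb P(B)\le CV$ outside which the following hold. For each $j$, time $N$ lies in a block $(j,\iota_j)$, and $a<\iota_0\le\dots\le\iota_{d-1}$. For $i=\iota_j$,*

$$T_j(N)\le Ci^3r_{i-1},\qquad R_j(N)\le CT_j(N)^2,\tag{10}$$

*and $X_{j,i}$ reaches $-(i^2-6i)$ before $2i+\sqrt i$.*

*Proof.* Let $q_i=\mathbb P(\max_tR_0(t)\ge r_i)$. Any block with index $i$ occurs with probability at most $q_i$. Doob's inequality gives $q_i\le CVe^{i^2}$.

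From any stopping time in block $(j,i)$, the expected further increase of $T_j$ within the block is at most $r_{i-1}$, because $R_j-T_j$ is a martingale. Applying Markov's inequality repeatedly, the total increase exceeds $2i^3r_{i-1}$ with probability at most $q_i2^{-i^3}$.

Let $B_1$ be the event that this happens in some block, or that $\|\mathbf w\|>1$, or that $\max_tR_0(t)\ge r_a$. Summing these bounds gives $\mathbb P(B_1)\le CV$.

Outside $B_1$ the indices $\iota_j$ exist, and they are ordered because the $R_j$ are. Summing over blocks and using (4) gives (10). For $a$ large, it follows that

$$\log R_j(N)\le-2i^2+5i,\qquad i=\iota_j.\tag{11}$$

We next improve the bound on $q_i$. Outside $B_1$, the event $\iota_0=i$ requires $\log R_0$ to fall by $i^2-5i$ from the start of block $(0,i)$ before it rises by $2i-1$. As $\log R_0$ is a local submartingale, this has conditional probability at most $(2i-1)/(i^2-3i-1)\le3/i$. Thus

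$$q_i-q_{i-1}\le CV+3q_i/i.$$

Equivalently,

$$\frac{q_i}{i(i-1)(i-2)}\le\frac{q_{i-1}+CV}{(i-1)(i-2)(i-3)}.$$

Since $q_a\le CV$, summation gives $q_i\le Ci^3V$.

Let $B_2$ be the event that some $Z_{j,i}$ reaches $-\sqrt i$. By (9),

$$\mathbb P(B_2)\le d\sum_{i>a}q_ie^{-(\kappa-1)\sqrt i}\le CV.$$

Set $B=B_1\cup B_2$ and work outside $B$. Within block $(j,i)$ we have $\log R_j\le-(i-1)^2$, so $X_{j,i}<2i+\sqrt i$. For $i=\iota_j$, (11) gives $X_{j,i}(N)\le-i^2+5i+\sqrt i\le-(i^2-6i)$. □

### 9.3 Combining the excursions

Fix a large integer $I$. For $0\le j<d$ and $a<i\le I$, define

$$\pi_{j,i}(t)=\frac{2i+\sqrt i-X_{j,i}(t)}{i^2-4i+\sqrt i},$$

stopped on reaching $0$ or $1$. These are bounded continuous martingales with initial values $p_i=2/i+O(i^{-3/2})$. Outside $B$, we have $\pi_{j,\iota_j}(N)=1$ whenever $\iota_j\le I$.

Distinct $\pi_{j,i}$ have zero covariation. For equal $j$ they move in different blocks, and for different $j$ they move during pulses of different types.

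Given numbers $\pi_{j,i}\in[0,1]$, mark each site $(j,i)$ independently with probability $\pi_{j,i}$. A *chain* is a sequence of marked sites $(0,i_0),\dots,(d-1,i_{d-1})$ with $i_0\le\dots\le i_{d-1}$. The probability that there is no chain is a polynomial in the $\pi_{j,i}$ that is affine in each variable. Let $\Pi(t)$ be its value at $(\pi_{j,i}(t))$. By Itô's formula and the vanishing covariations, $\Pi$ is a martingale with values in $[0,1]$.

**Lemma 9.3.** $\Pi(0)\ge c\,I^{-2}(\log I)^{d-1}$.

*Proof.* Choose $a=i_0<i_1<\dots<i_{d-1}\le i_d=I$. Consider the event that $(j,i_j)$ is marked for $1\le j<d$, while $(j,i)$ is unmarked for $i_j<i\le i_{j+1}$ and $0\le j<d$.

These events are disjoint for different choices. Each excludes a chain: descending from row $d-1$, the index of a chain in row $j$ would have to be at most $i_j$, which is impossible in row $0$. Hence

$$\Pi(0)\ge\prod_{a<i\le I}(1-p_i)\sum_{a<i_1<\dots<i_{d-1}\le I}p_{i_1}\cdots p_{i_{d-1}}.$$

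The product is at least $cI^{-2}$. The sum, read as $1$ when $d=1$, is at least $c(\log I)^{d-1}$. □

*Proof of Theorem 5.1.* Outside $B$, if $\iota_{d-1}\le I$, then the sites $(j,\iota_j)$ form a chain with probability one, so $\Pi(N)=0$. Therefore

$$\Pi(0)=\mathbb E\,\Pi(N)\le CV+\mathbb E\big[\Pi(N)\,\mathbf 1\{B^c,\ \iota_{d-1}>I\}\big].\tag{12}$$

Define $\Pi'$ like $\Pi$, but with every $\pi_{d-1,i}$ frozen at its initial value. Then $\Pi'$ is a martingale that starts at $\Pi(0)$ and is constant during pulses of type $d-1$. On the event in (12), no block $(d-1,i)$ with $i\le I$ occurs, so $\Pi(N)=\Pi'(N)$.

Let $D_k=\log(T_{d-1}(k)/R_{d-1}(k))$, with $D_k=0$ while $T_{d-1}(k)=0$. The type of step $k$ is known at time $k-1$, and there are two cases.

- If the type is $d-1$, then $\Pi'$ does not move. Because $U_{d-1}$ is a line, Lemma 9.1 bounds the conditional expected increase of $\phi(D_k)$ by $C$. For the first such pulse of positive energy, use $\mathbb E\phi(-\log|z|^2)<\infty$ instead.
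- For any other type, $D_k=D_{k-1}$ and $\Pi'$ has a martingale increment.

Summing over the steps gives

$$\mathbb E[\Pi'(N)\,\phi(D_N)]\le CN\,\Pi(0).$$

On the event in (12), the bounds (10) imply $D_N\ge-\log(CT_{d-1}(N))\ge I^2/2$ for large $I$. The last term of (12) is thus at most

$$\frac{CN\,\Pi(0)}{\phi(I^2/2)}\le\frac{CN}{I^4\log I}\,\Pi(0).$$

Take $I=\lceil C_1(N/\log N)^{1/4}\rceil$, with $C_1$ large enough that this is at most $\Pi(0)/2$. Then (12) and Lemma 9.3 give

$$V\ge c\,\Pi(0)\ge c\,(\log N)^{d-1}\sqrt{\frac{\log N}N}.$$

The design was arbitrary, so the theorem follows. □
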